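# Shuffling Indistinguishable Buyers: Random Order for a Distributionally Robust Seller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with one item receives $n$ independent offers. She knows only that each has mean $\mu$, variance $\sigma^2$ and support in $[0,L]$, where $0<\sigma^2<\mu(L-\mu)$. Since she has the same information about every buyer, all fixed orders of the buyers have the same maximin value, and this value is known. We ask whether she gains by drawing the order at random, unseen by nature. She does, for every $n\ge3$. For fixed parameters and all sufficiently large $n$ we solve the game exactly. A uniform shuffle followed by deterministic thresholds guarantees as much as she could guarantee if the offers were identically distributed and she were told their distribution. We compute this benchmark for every $n\ge 2$. Shuffling improves the geometric rate at which the payoff tends to $b=\mu+\sigma^2/\mu$ from $1-\mu/L$ to $1-\mu/b$. For two-point distributions we solve the game for every $n\ge2$. For any ambiguity set with a fixed mean, shuffling multiplies the seller's premium over the mean by at most $e/(e-1)$, and mean-variance-support information attains this factor in the limit $n\sim L/\mu\to\infty$.

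## 1 Introduction

A seller who approaches buyers one at a time can often decide whom to approach first. If she cannot tell the buyers apart, this freedom looks worthless. We show that it has value when the offer distributions are ambiguous, and we determine that value.

We use the model of Kleer and van Leeuwaarden [9]. There are $n\ge2$ buyers, and nature gives buyer $l$ a distribution $\mathbb P_l$ from a common ambiguity set $\mathcal P$ of nonnegative distributions. The offers are mutually independent. The seller sees them one by one and can accept one, without recall. If the order is fixed, her maximin payoff is $r^{\rm fix}=T(0)$, where
$$T(n)=0,\qquad T(i)=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\max\{T(i+1),X\}.\tag{1.1}$$
She attains it by accepting offer $i$ when it is at least $T(i)$ [9, Theorem 1.1].

The main example is the set $\mathcal P(\mu,\sigma^2,L)$ of distributions on $[0,L]$ with mean $\mu$ and variance $\sigma^2$. We always assume $0<\sigma^2<\mu(L-\mu)$, since otherwise the set has at most one element. Put
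$$b=\mu+\frac{\sigma^2}{\mu}\in(\mu,L),\qquad q=1-\frac\mu b .$$
For this set, Boshuizen and Hill [1] (see also [9, Section 4.2]) found
$$T(i)=b-(b-\mu)(1-\mu/L)^{n-1-i},\qquad 0\le i<n.\tag{1.2}$$

Nature's optimal reply gives the buyer in position $i<n$ a distribution on $\{0,T(i),L\}$. Each buyer is thus tailored to the threshold he will face, which requires nature to know his position. Our question is what the seller can guarantee by hiding it.

A *policy* decides which buyer to approach next and whether to accept his offer. It may be randomized and adaptive. Nature knows the policy but not its coin flips, and fixes $\mathbb P_1,\dots,\mathbb P_n\in\mathcal P$ in advance. Let $r^{\rm sh}$ be the maximin payoff over all policies. Let $V_n(\mathbb P)$ be the optimal stopping value of $n$ i.i.d. offers from a known distribution $\mathbb P$. Nature may give every buyer the same distribution, so
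$$r^{\rm fix}\le r^{\rm sh}\le r^{\rm iid}:=\inf_{\mathbb P\in\mathcal P}V_n(\mathbb P).\tag{1.3}$$

The second inequality can be strict. The uniform distributions on $\{0,3,4\}$ and on $\{3,85/27\}$ both have $V_2=28/9$, but a first offer of $3$ must be accepted under one and rejected under the other. A simple argument limits the total gap.

**Theorem 1.1 (General ambiguity sets).** *If all distributions in $\mathcal P$ have mean $\mu$, then*
$$r^{\rm sh}-\mu\le r^{\rm iid}-\mu\le\frac{e}{e-1}\,(r^{\rm fix}-\mu).$$

### 1.1 Solving the shuffled game

After a shuffle, each of nature's choices affects every position, so the recursion (1.1) no longer applies. We solve the game by computing $r^{\rm iid}$ and constructing a policy that guarantees it.

We start with the set $\mathcal P_2(\mu,\sigma^2,L)$ of two-point distributions in $\mathcal P(\mu,\sigma^2,L)$. As in [9], let $f^*$ be its member on $\{0,b\}$ and $g^*$ its member with high value $L$. They put mass $q$ and $\bar q=(L-\mu)^2/((L-\mu)^2+\sigma^2)$, respectively, on their low values. With a fixed order, $L>2\mu$ and $n$ large, nature changes from $f^*$ to $g^*$ at a turning point [9, Theorem 1.3]. After a shuffle she gains nothing from using both.

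**Theorem 1.2 (Ambiguity set $\mathcal P_2(\mu,\sigma^2,L)$).** *For every $n\ge2$,*
$$r^{\rm sh}=r^{\rm iid}=\min\{\,b(1-q^n),\ L-(L-\mu)\bar q^{\,n-1}\}.$$
*It is optimal to shuffle uniformly and accept the first offer above $\mu$, or else the last offer.*

For the full set $\mathcal P(\mu,\sigma^2,L)$, even the benchmark $r^{\rm iid}$ is a nonlinear moment problem. For $k\ge1$, let $z_k$ be the unique positive root of
$$\mu(1+z+\dots+z^{k-1})+Lz^k=b,$$
and put
$$\xi_k=b-Lz_k^k,\qquad \rho_k=\frac{\mu z_k^k}{L-\xi_k},\qquad W_{n,k}=L-(L-\xi_k)(1-\rho_k)^{n-k}.$$
Let $\mathbb Q_k$ have masses $z_k$, $1-z_k-\rho_k$ and $\rho_k$ at $0$, $\xi_k$ and $L$. Its middle atom leaves an informed seller indifferent when $k$ offers remain.

**Theorem 1.3 (Ambiguity set $\mathcal P(\mu,\sigma^2,L)$, identical buyers).** *For every $n\ge2$,*
$$r^{\rm iid}=\min_{1\le k\le n-1}W_{n,k},$$
*and $\mathbb Q_k$ attains this value for each minimizing $k$.*

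Our main result is that, for large $n$, a shuffle makes up completely for not knowing the distributions and for their being different.

**Theorem 1.4 (Ambiguity set $\mathcal P(\mu,\sigma^2,L)$, shuffled buyers).** *Let $m=\lceil(L-b)/\mu\rceil$. There are integers $K$ and $n_0$, depending only on $\mu,\sigma^2,L$, such that the following holds for $n\ge n_0$ and $k=n-m$. Shuffle the buyers uniformly, and accept the offer in position $i$ if it is at least*
$$\begin{cases} b, & i<m,\\ b-Lz_k^{\,n-i}, & m\le i\le m+K,\\ \mu, & m+K<i<n,\\ 0,& i=n.\end{cases}\tag{1.4}$$
*For all $\mathbb P_1,\dots,\mathbb P_n\in\mathcal P(\mu,\sigma^2,L)$ the expected payoff is at least $W_{n,k}$, with equality if and only if every $\mathbb P_l$ equals $\mathbb Q_k$. Hence $r^{\rm sh}=r^{\rm iid}=W_{n,n-m}$. As $n\to\infty$,*
$$b-r^{\rm sh}\sim(L-m\mu)\,q^{\,n-m}.$$

In contrast to (1.2), the rate $q$ does not depend on $L$. For the parameters $\mu=1$, $\sigma^2=1.3$, $L=5$ used in [9], it falls from $0.8$ to about $0.565$.

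For $n\ge n_0$, the theorem also solves the game with i.i.d. offers from an *unknown* member of $\mathcal P(\mu,\sigma^2,L)$, whose value lies between $r^{\rm sh}$ and $r^{\rm iid}$. Learning from rejected offers cannot improve the guarantee in that game.

Shuffling also helps at short horizons, and it gains a constant factor when $n$ is comparable to $L/\mu$.

**Theorem 1.5 (The gain from shuffling).** *Let $\mathcal P=\mathcal P(\mu,\sigma^2,L)$.*

*(a) For every $n\ge3$, we have $r^{\rm sh}>r^{\rm fix}$.*

*(b) Fix $\mu$ and $\sigma^2$, and let $n,L\to\infty$ with $n\mu/L\to\kappa\in(0,\infty)$. Then*
$$r^{\rm sh}\to\mu+\frac{\sigma^2}{\mu}\min\{1,\kappa\},\qquad\text{whereas}\qquad r^{\rm fix}\to\mu+\frac{\sigma^2}{\mu}(1-e^{-\kappa}).$$

Taking $\kappa=1$ shows that the constant in Theorem 1.1 is best possible.

### 1.2 Related work and further discussion

The closest papers are [1] and [9], which give the fixed-order values. Boshuizen and Hill also have results on order selection and on i.i.d. sequences. We know those only from their abstract, so we cannot exclude an overlap with Theorem 1.3. We know of no earlier treatment of the shuffled game.

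Whether shuffling helps depends on how dispersion is measured. Under mean absolute deviation, one two-point distribution is worst at every step [9, Section 4.4]. All three values in (1.3) then coincide, in contrast to Theorem 1.5(a).

Random order is well studied for prophet inequalities, starting with Esfandiari et al. [4]. There the payoff is compared with the expected maximum, and the best ratio under random order is strictly below the i.i.d. ratio; see [6]. Feng et al. [5] obtain ratios $0.7419$ for i.i.d. offers and $0.6902$ for random order when only the expected maximum is known. Correa et al. [2] study prophet inequalities from moments. These results concern ratios over all instances and do not give the value of a given ambiguity set.

Delage, Kuhn and Wiesemann [3] study when random decisions help under ambiguity. Kleer and Noordenbos [8] show that randomized stopping helps against correlated offers when the distribution of the maximum is known. In our model randomized stopping alone is useless, by [9, Theorem 1.1].

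The proof of Theorem 1.1 adapts the familiar $1-1/e$ argument for prophet inequalities; compare [4, 7]. The first step toward Theorem 1.3 is the balayage of Hill and Kertz [7], written as a trapezoid bound.

We do not estimate $K$ and $n_0$. We also leave open whether $r^{\rm sh}=r^{\rm iid}$ holds for $\mathcal P(\mu,\sigma^2,L)$ at every $n$.

### 1.3 Technical preliminaries

We write $x^\pm=\max\{\pm x,0\}$ and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$. With $\varphi(t)=\mathbb E_{\mathbb P}(X-t)^+$, backward induction gives $V_0=0$ and $V_{j+1}=V_j+\varphi(V_j)$. Put
$$u_j(z)=\mu(1+z+\dots+z^{j-1}).$$

In the rest of this subsection, and in Sections 4, 5 and 6.1, we rescale to $L=1$ and write $\beta=1-b$. Every $\mathbb P\in\mathcal P(\mu,\sigma^2,1)$ has $\mathbb EX^2=\mu b$ and $\mathbb E[X(1-X)]=\mu\beta$.

We check that $\mathbb Q_k$ belongs to this set, omitting the index $k$ from $z,\xi,\rho$. Since $\xi=u_k(z)\in[\mu,b)$, the mean is $(1-z)\xi+\rho(1-\xi)=\mu$. Also $\mathbb E[X(X-\xi)]=\rho(1-\xi)=\mu(b-\xi)$, so $\mathbb EX^2=\mu b$. The middle mass therefore equals $\mu\beta/(\xi(1-\xi))$, which is positive.

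Under $\mathbb Q_k$ we have $V_{j+1}=\mu+zV_j$ if $V_j\le\xi$, and $1-V_{j+1}=(1-\rho)(1-V_j)$ if $V_j\ge\xi$. Hence
$$V_j(\mathbb Q_k)=u_j(z)\quad(j\le k+1),\qquad V_j(\mathbb Q_k)=W_{j,k}\quad(j\ge k).\tag{1.5}$$

### 1.4 Outline

Sections 2 to 6 prove Theorems 1.1 to 1.5, in that order. The proof of the main result in Section 5 does not depend on Sections 2 to 4.

## 2 General ambiguity sets

*Proof of Theorem 1.1.* Fix $t\ge\mu$ and $\mathbb P\in\mathcal P$. We have $V_1=\mu\le t$ and $V_{j+1}\le\max\{V_j,t\}+\varphi(t)$. Therefore
$$r^{\rm iid}\le V_n(\mathbb P)\le t+(n-1)\varphi(t).\tag{2.1}$$
For $i\le n-2$, take $t=T(i+1)$ and use (1.1) to get
$$r^{\rm iid}-T(i)\le\Big(1-\frac1{n-1}\Big)\big(r^{\rm iid}-T(i+1)\big).$$
Iterating $n-1$ times from $T(n-1)=\mu$ gives $r^{\rm iid}-r^{\rm fix}\le(r^{\rm iid}-\mu)/e$, which is the claim. ∎

## 3 Ambiguity set $\mathcal P_2(\mu,\sigma^2,L)$

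*Proof of Theorem 1.2.* A member of the set is determined by the probability $x\in[q,\bar q]$ of its low value [9, Section 3.2]. It has $\varphi(\mu)=h(x):=\sigma\sqrt{x(1-x)}$. If the buyers arrive with parameters $x_1,\dots,x_n$, the stated rule earns
$$\mu+\sum_{j=1}^{n-1}x_1\cdots x_{j-1}\,h(x_j).$$
Let $\alpha-\gamma x$ be the line that agrees with $h$ at $q$ and $\bar q$. By concavity it lies below $h$ on $[q,\bar q]$, and $\alpha-\gamma\ge h(1)=0$.

Let $E_j$ be the average of all products of $j$ distinct coordinates of a vector, with $E_0=1$. After shuffling, the payoff is at least
$$H(x)=\mu+\alpha+(\alpha-\gamma)\sum_{j=1}^{n-2}E_j(x)-\gamma E_{n-1}(x).$$
This function is symmetric and affine in each coordinate. Its minimum on $[q,\bar q]^n$ is thus one of $H_0,\dots,H_n$, where $H_N$ is its value with $N$ coordinates equal to $\bar q$ and the others equal to $q$.

Let $y$ consist of the $n-1$ coordinates that are unchanged in passing from $H_N$ to $H_{N+1}$. Since $\partial E_j/\partial x_n=(j/n)E_{j-1}(y)$, the difference $H_{N+1}-H_N$ has the sign of
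$$(\alpha-\gamma)\sum_{j=1}^{n-2}j\,\frac{E_{j-1}(y)}{E_{n-2}(y)}-\gamma(n-1).\tag{3.1}$$
Each ratio $E_{j-1}/E_j$ is nonincreasing in each coordinate. Indeed, its derivative has the sign of $s_{j-2}s_j-s_{j-1}^2$, where the $s_i$ are the elementary symmetric polynomials of the other coordinates and $s_{-1}=0$. This is nonpositive by Newton's inequalities.

So (3.1) is nonincreasing in $N$, and $H_N\ge\min\{H_0,H_n\}$. The rule is optimal for i.i.d. two-point offers, so
$$H_0=V_n(f^*)=b(1-q^n),\qquad H_n=V_n(g^*)=L-(L-\mu)\bar q^{\,n-1}.$$
Now apply (1.3). ∎

## 4 A nonlinear moment problem

We prove Theorem 1.3. By (1.5), it suffices to fix $\mathbb P\in\mathcal P(\mu,\sigma^2,1)$ and show that $W:=V_n(\mathbb P)$ is at least $W_{n,j}$ for some $1\le j<n$. For $n=2$, the inequality $(x-\mu)^+\ge x(x-\mu)$ gives $W\ge\mu+\sigma^2=W_{2,1}$. For $n\ge3$, we keep $W$ fixed and increase the second moment in two steps. We abbreviate $u_j=u_j(z)$.

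### 4.1 Reduction to one parameter

**Lemma 4.1.** *We have $W<1$. There are $k\in\{1,\dots,n-2\}$, $z\ge0$ and $\rho\in[0,1]$ such that, with $\ell=n-k-1$,*
$$(1-u_{k+1})(1-\rho)^\ell=1-W,\qquad \mu z^{k+1}\le\rho(1-u_{k+1}),\qquad \rho(1-u_k)\le\mu z^k,\tag{4.1}$$
*and*
$$M(z,\rho):=\mu u_{2k+1}+\rho(1-u_k)(1-u_{k+1})\ge\mu b.$$

*Proof.* Put $t_j=V_j(\mathbb P)$ and $\Delta_j=t_{j+1}-t_j=\varphi(t_j)$. Since $\sigma>0$, every $t_j$ lies strictly below the top of the support. So $\Delta_j>0$ and $W<1$. Let $\rho=\Delta_{n-1}/(1-t_{n-1})\in(0,1)$.

The function $\varphi$ is convex, with $\varphi(0)=\mu$ and $\varphi(1)=0$. Comparing the slopes of its chords gives
$$\Delta_1/\Delta_0\le\dots\le\Delta_{n-1}/\Delta_{n-2}\le1-\rho.\tag{4.2}$$
Bounding $\mu b=2\int_0^1\varphi$ by trapezoids gives
$$\mu b\le S(\Delta):=\sum_{j=0}^{n-2}\Delta_j(\Delta_j+\Delta_{j+1})+\Delta_{n-1}(1-t_{n-1}).$$

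Put $c_j=\Delta_{n-1}(1-\rho)^{j-n+1}\le\Delta_j$, and define $\bar z\le 1-\rho$ by $\mu\bar z^{\,n-1}=\Delta_{n-1}$. For $z\in[c_1/\mu,\bar z]$, let $\Delta^*_j=\max\{\mu z^j,c_j\}$. By (4.2), $\Delta^*\le\Delta$ at the left end of this interval and $\Delta^*\ge\Delta$ at the right end. Choose $z$ so that both sequences have sum $W$. They agree at $j=0$ and $j=n-1$.

If $\Delta_j>\Delta_j^*$, then $\Delta_j>\mu z^j$. By (4.2), we then have $\Delta_i>\mu z^i$, and hence $\Delta_i\ge\Delta_i^*$, for all $i>j$. So $\Delta^*-\Delta$ is first nonnegative and then nonpositive.

The sum in $S$ equals $\frac12\sum_j(\Delta_j+\Delta_{j+1})^2+\frac12(\Delta_0^2-\Delta_{n-1}^2)$. By convexity,
$$S(\Delta^*)-S(\Delta)\ge\sum_{j=1}^{n-2}(\Delta_{j-1}+2\Delta_j+\Delta_{j+1})(\Delta_j^*-\Delta_j)\ge0.$$
The last step uses that the weights decrease and that the differences sum to zero with the sign pattern just described.

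The ratio $\mu z^j/c_j$ is nonincreasing. It is at least $1$ at $j=1$ and at most $1$ at $j=n-1$. Choose $k\in\{1,\dots,n-2\}$ such that it is at least $1$ for $j\le k$ and at most $1$ for $j>k$. Summing the geometric tail gives $c_{k+1}=\rho(1-u_{k+1})$ and the equation in (4.1). The two inequalities there restate $\mu z^{k+1}\le c_{k+1}$ and $c_k\le\mu z^k$. Finally,
$$S(\Delta^*)=\mu u_{2k+1}+\mu z^kc_{k+1}+\rho(1-u_{k+1})^2=M(z,\rho).\qquad∎$$

### 4.2 Proof of Theorem 1.3

Keep $k$ and $W$ fixed. Let $(z_0,\rho_0)$ maximize $M$ over the compact set of pairs in $[0,\infty)\times[0,1]$ that satisfy (4.1). We claim that one of the two inequalities is tight there.

Suppose not. Then $z_0,\rho_0>0$. Solving the equation in (4.1) for $\rho$ makes $M$ a function of $z$ with a local maximum at $z_0$. With $y=1-u_{k+1}$, the product
$$\rho y=y-(1-W)^{1/\ell}y^{1-1/\ell}$$
is convex in $y$. Its tangent at the value $y_0$ corresponding to $z_0$ is $\lambda y-\lambda'$, where
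$$\lambda=\rho_0+(1-\rho_0)/\ell\ \ge\ \lambda'=(1-\rho_0)y_0/\ell>0.$$
So the polynomial
$$\tilde M(z)=\mu u_{2k+1}+(1-u_k)\big(\lambda(1-u_{k+1})-\lambda'\big)$$
lies below $M$ near $z_0$ and touches it at $z_0$. It too has a local maximum there. The coefficient of $z^i$ in $\tilde M/\mu$ is
$$\begin{cases}\mu+\lambda\mu(i+1)-2\lambda+\lambda', & 1\le i<k,\\ \mu+\lambda\mu k-\lambda,& i=k,\\ \mu+\lambda\mu(2k-i),& k<i\le2k.\end{cases}$$
These numbers are nondecreasing up to $i=k$ and positive afterwards. Hence they are nonpositive before some index $i_0$ and positive from $i_0$ on. It follows term by term that $z^{3/2-i_0}\tilde M'(z)$ is strictly increasing on $(0,\infty)$. This excludes a local maximum and proves the claim.

Thus $\rho_0=\mu z_0^j/(1-u_j(z_0))$ for some $j\in\{k,k+1\}$. Using $u_{2k+1}=u_k+z^ku_{k+1}=u_{k+1}+z^{k+1}u_k$, we obtain
$$\mu b\le M(z_0,\rho_0)=\mu\big(u_j(z_0)+z_0^j\big),$$
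so $z_0\ge z_j$. The equation in (4.1) becomes
$$1-W=\big(1-u_j(z_0)\big)\Big(1-\frac{\mu z_0^j}{1-u_j(z_0)}\Big)^{n-j}.$$
Both brackets are positive, and neither decreases when $z_0$ is lowered to $z_j$. Hence $W\ge W_{n,j}$. ∎

## 5 Optimality of shuffled thresholds

We prove Theorem 1.4. Throughout, $n$ is sufficiently large. The positive constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on the parameters of the ambiguity set.

Let $k=n-m$. Write $z,\xi,\rho$ for $z_k,\xi_k,\rho_k$, and put
$$\eta=b-\xi=z^k,\qquad t_j=V_j(\mathbb Q_k).$$
Let $\theta_j$ be the threshold in (1.4) when $j$ further offers remain. Thus $\theta_j=\mu$ for $1\le j<k-K$, $\theta_j=b-z^j$ for $k-K\le j\le k$, and $\theta_j=b$ for $j>k$.

### 5.1 Reduction to pairs of buyers

For $X\sim\mathbb P\in\mathcal P(\mu,\sigma^2,1)$, put $Y=(1-X/\xi)^+$ and
$$A=\mathbb E[Y(1-Y)],\qquad \Gamma=\frac{\mathbb E[(X-\xi)^+(1-X)]}{\xi},\qquad D=A+\Gamma,$$
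$$\omega=\mathbb E[Y^2(1-Y)],\qquad \delta=\mathbb EY^2-z.$$
The quantity $D$ measures the distance from $\mathbb Q_k$. It vanishes exactly when $\mathbb P$ is supported on $\{0,\xi,1\}$, that is, when $\mathbb P=\mathbb Q_k$. The quantity $\delta$ will give a buyer's first-order effect on the payoff, and $\omega$ will bound the error caused by offers well below $\xi$.

We have the identity
$$Y^2+(1-\xi)Y(1-Y)-(X-\xi)^+(1-X)/\xi=(1-X/\xi)(1-X).$$
The right side has expectation $1-\mu-\mu\beta/\xi$ under every $\mathbb P$, and expectation $z$ under $\mathbb Q_k$. Therefore
$$\delta=\Gamma-(1-\xi)A,\qquad |\delta|\le D,\qquad \mathbb EY=z+\delta+A\ge z.\tag{5.1}$$
Also $\mathbb EY^2\le\mathbb E(1-X/b)^2=q=1-\mu-\mu\beta/b$, so
$$\delta\le q-z=\frac{\mu\beta\eta}{b\xi}.\tag{5.2}$$
In particular $z<q$ and $\eta\le q^k$. It follows that $\xi\to b$, $n\eta\to0$ and $\eta\sim q^k$.

Primes will refer to a second distribution $\mathbb P'$. We write $a\gtrsim a^*$, or $a^*\lesssim a$, if $a\ge a^*-C\eta(D+D')$. Although $\delta$ may be far below zero, (5.2) gives
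$$\delta\delta'\gtrsim0,\tag{5.3}$$
because a negative product has a positive factor.

A buyer who faces $\theta_j$ and is followed by continuation value $v$ yields
$$\Psi_j(\mathbb P,v)=\mu+\mathbb E[v-X;\,X<\theta_j].$$
This is affine in $v$ with slope $F=\mathbb P(X<\theta_j)$. Put $G_j=\Psi_j(\mathbb P,t_j)-t_{j+1}$.

Call a function $g$ on the ambiguity set *$j$-valid* if any $j$ buyers $\mathbb P_1,\dots,\mathbb P_j$, shuffled over the last $j$ positions, give a continuation value of at least $t_j+\frac1j\sum_lg(\mathbb P_l)$. The zero function is $1$-valid. Our goal is an $n$-valid positive multiple of $D$.

**Lemma 5.1.** *Suppose that $g$ is $j$-valid and that, for all $\mathbb P$ and $\mathbb P'$,*
$$G_j+G_j'+F\,g(\mathbb P')+F'g(\mathbb P)\ge h(\mathbb P)+h(\mathbb P').$$
*Then $h$ is $(j+1)$-valid.*

*Proof.* Condition on which of $j+1$ buyers comes first. Since $\Psi_j$ is affine and nondecreasing in $v$, their value is at least
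$$\frac1{j(j+1)}\sum_{i\ne l}\Psi_j\big(\mathbb P_i,\,t_j+g(\mathbb P_l)\big).$$
Now combine the terms $(i,l)$ and $(l,i)$. ∎

### 5.2 The last $k$ offers

Let $1\le j<k$ and $\varepsilon=1-\theta_j/\xi>0$. An offer is rejected exactly when $Y>\varepsilon$, and then $X=\xi(1-Y)$. Using $t_{j+1}=\mu+zt_j$ and $z=\mathbb EY^2-\delta$, we find
$$G_j=t_j\delta+\mathbb E\big[(1-Y)(t_j(1+Y)-\xi);\,Y>\varepsilon\big]-t_j\mathbb E[Y^2;Y\le\varepsilon],\tag{5.4}$$
$$F-z=\delta+\mathbb E[1-Y^2;Y>\varepsilon]-\mathbb E[Y^2;Y\le\varepsilon].\tag{5.5}$$
Let $a_j$ be the derivative of $u_j$ at $z$. Then $a_1=0$, $a_{j+1}=t_j+za_j$ and $0\le a_j\le\mu/(1-q)^2=b^2/\mu$.

**Lemma 5.2.** *There is a constant $\Lambda$, independent of $K$, such that $a_j\delta-\Lambda(\omega+\eta D)$ is $j$-valid for $1\le j\le k-K$.*

*Proof.* The case $j=1$ is clear. When $\theta_j=\mu$, we have $\varepsilon\to q$, so $\varepsilon$ stays away from $0$ and $1$. All the expectations displayed in (5.4) and (5.5) are then $O(\omega)$. Thus $G_j=t_j\delta+O(\omega)$ and $F=z+\delta+O(\omega)$. By (5.3),
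$$G_j+G_j'+a_j(F\delta'+F'\delta)\ge a_{j+1}(\delta+\delta')-C(\omega+\omega'+\eta D+\eta D').$$
Moreover $1-F\ge\mathbb E[X(X-\mu)]=\sigma^2$. Lemma 5.1 completes the induction if $(1-\sigma^2)\Lambda+C\le\Lambda$, so we take $\Lambda=C/\sigma^2$. ∎

Fix $K=\lceil\Lambda/b^2\rceil$. The $K$ thresholds just below $\xi$ remove the error term $\omega$.

**Lemma 5.3.** *The function $a_k\delta-C\eta D$ is $k$-valid for some constant $C$.*

*Proof.* Let $k-K\le j<k$. We show that
$$G_j+G_j'+a_j(F\delta'+F'\delta)\gtrsim a_{j+1}(\delta+\delta')+b^2(\omega+\omega').\tag{5.6}$$
Since $F,F'\le1$, each application of Lemma 5.1 then replaces an error $\lambda\omega$ by $(\lambda-b^2)^+\omega$, at an additional cost of $O(\eta D)$. After $K$ steps this gives the lemma.

In this range $\varepsilon=(z^j-z^k)/\xi=O(\eta)$ and
$$0\le\xi-t_j=\frac{\mu(z^j-z^k)}{1-z}\le b^2\varepsilon.$$
Hence $b-t_j=O(\eta)$ and
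$$t_j(1+Y)-\xi\ge b\beta Y+b^2(Y-\varepsilon)-(b-t_j)Y.$$
We also have
$$\mathbb E[(1-Y)(Y-\varepsilon)^+]\ge\omega-\varepsilon A,\qquad \mathbb E[Y^2;Y\le\varepsilon]\le\frac{\varepsilon A}{1-\varepsilon}.$$
With $B=\mathbb E[Y(1-Y);Y>\varepsilon]$, formula (5.4) now gives
$$G_j\gtrsim t_j\delta+b\beta B+b^2\omega.\tag{5.7}$$

It remains to bound the loss from rejecting one buyer in favor of another with negative $\delta'$. Put $s=1-z$ and $N=(F-z)^+\le s$. By (5.1),
$$A-B\le\varepsilon\min\{1-F,\,1-\mathbb EY\}\le\varepsilon(s-N).$$
By (5.5), and because $\varepsilon(1+Y)\le(1+\varepsilon)Y$ for $Y>\varepsilon$,
$$\varepsilon N\le\varepsilon D+(1+\varepsilon)B\lesssim B.$$
Together these give $NA'\lesssim NB'+(s-N')B$. When we add the same inequality with the buyers interchanged, the cross terms cancel:
$$NA'+N'A\lesssim s(B+B').\tag{5.8}$$

Next, $(F-z)\delta'\gtrsim-(1-\xi)NA'$. For $F\ge z$ this follows from (5.1). For $F<z$ it follows from (5.2), since (5.5) gives $z-F=O(D)$. Finally, $a_j(1-\xi)s\le b\beta+O(\eta)$. So (5.8) yields
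$$a_j(F\delta'+F'\delta)\gtrsim za_j(\delta+\delta')-b\beta(B+B').$$
Adding (5.7) for both buyers proves (5.6). ∎

### 5.3 Proof of Theorem 1.4

Put $\nu=b^2/\beta$. The definition of $m$ says that
$$b^2/\mu\le m\nu<b^2/\mu+\nu.\tag{5.9}$$
We show by induction that there are constants $c_0,\dots,c_{m-1}>0$ such that
$$\ell\nu\delta+c_\ell\,n\eta D\quad\text{is $(n-\ell)$-valid for }\ell=m-1,\dots,0.\tag{5.10}$$

*Position $m$.* Here $j=k$ and $\theta_k=t_k=\xi$. By (5.1),
$$G_k=\xi(\mathbb EY-z)=\frac{\xi}{1-\xi}(\Gamma-\xi\delta)=\frac b\beta\Gamma-\nu\delta+O(\eta D).\tag{5.11}$$
Also $z\le\mathbb EY\le F\le1$, so $F\delta'\ge z(\delta')^+-(\delta')^-$. By Lemmas 5.1 and 5.3, the following function is $(k+1)$-valid:
$$(m-1)\nu\delta+\frac b\beta(\Gamma-\delta^+)+\Big(\frac b\beta+za_k-m\nu\Big)\delta^++(m\nu-a_k)\delta^--C\eta D.$$
Now
$$a_k=\frac{\mu(1-z^k)}{(1-z)^2}-\frac{\mu kz^{k-1}}{1-z}\le\frac{b^2}\mu-\mu k\eta,\qquad a_k\to\frac{b^2}{\mu}.$$
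By (5.9), the coefficient of $\delta^-$ is at least $\mu k\eta$, and that of $\delta^+$ tends to $\nu+b^2/\mu-m\nu>0$. By (5.1), $\Gamma\ge\delta^+$ and $D=O(\Gamma-\delta^++|\delta|)$. The three middle terms therefore sum to at least $cn\eta D$, which absorbs $C\eta D$ for large $n$. This proves (5.10) for $\ell=m-1$.

*Positions before $m$.* Assume (5.10) for some $\ell\ge1$. Put $j=n-\ell$, so that $\theta_j=b$, and let $v=t_j+\ell\nu\delta'$. By (1.5), $\xi\le t_j\le\xi+(m-\ell)\mu\eta$. With (5.2), this gives
$$v\le\xi+m\mu\eta\,b/\xi\le b$$
for large $n$, because $m\mu<\beta+\mu<1$. For $v\le b$ and $x\in[0,1]$,
$$(x-v)\mathbf 1_{\{x\ge b\}}\ge(1-v)\frac{(x-b)^+}{\beta}\ge(1-v)\frac{(x-\xi)^+(x-b)}{(1-\xi)\beta}.$$
Take expectations, and use $\mathbb E(X-\xi)^+=\mu\eta+G_k$ and (5.11). We get $\Psi_j(\mathbb P,v)\ge v+(1-v)R$, where
$$R=\frac{\beta(\mu\eta+G_k)-\xi\Gamma}{(1-\xi)\beta}=\rho-\frac\nu\beta\,\delta+O(\eta D).$$
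Here $\rho=O(\eta)$, and
$$v+(1-v)\rho=t_{j+1}+(1-\rho)\ell\nu\delta',\qquad 1-v=\beta-\ell\nu\delta'+O(\eta).$$
By (5.3), it follows that
$$\Psi_j(\mathbb P,v)\gtrsim t_{j+1}+\ell\nu\delta'-\nu\delta.$$
Adding $c_\ell n\eta D'$ to $v$ raises the left side by at least $zc_\ell n\eta D'$, since $F\ge\mathbb EY\ge z$. By Lemma 5.1, the function $(\ell-1)\nu\delta+(zc_\ell n-C)\eta D$ is $(j+1)$-valid. For large $n$ this completes the induction.

At $\ell=0$, the expected payoff is at least
$$W_{n,k}+c_0\eta\sum_{l=1}^nD(\mathbb P_l).$$
This exceeds $W_{n,k}$ unless every $\mathbb P_l$ equals $\mathbb Q_k$. In that case no policy earns more than $V_n(\mathbb Q_k)=W_{n,k}$. By (1.3), $r^{\rm sh}=r^{\rm iid}=W_{n,k}$. Finally,
$$b-W_{n,k}=\eta-(1-\xi)\big(1-(1-\rho)^m\big)=(1-m\mu)\eta+O(\eta^2),$$
and $\eta\sim q^{n-m}$. Undoing the scaling gives the stated asymptotics. ∎

## 6 The gain from shuffling

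### 6.1 Proof of Theorem 1.5(a)

Shuffle uniformly and use the thresholds (1.2). For a given order, let $T(i)+w_i$ be the continuation value after position $i$, so that $w_{n-1}=0$. Let $X_i$ be the offer in position $i$. For $1\le i<n$ we have $T(i-1)=T(i)+\mu(b-T(i))$, and hence
$$w_{i-1}=\mathbb P(X_i<T(i))\,w_i+\mathbb E\big[(X_i-T(i))^+-X_i(X_i-T(i))\big].$$
The last term is at least $\mathbb E[X_i(1-X_i)|X_i-T(i)|]$, so all $w_i$ are nonnegative.

Since $n\ge3$, we have $T(1)>T(2)\ge\mu$. Therefore
$$\mathbb P(X_1<T(1))\ge\mathbb E[(1-X_1)(\mu-X_1)]=\sigma^2.$$
Keep only the contributions of positions $1$ and $2$, and average over the order. Each buyer is equally likely to occupy either position, and $|x-T(1)|+|x-T(2)|\ge T(1)-T(2)$. The average of $w_0$ is thus at least $\sigma^2\mu\beta\,(T(1)-T(2))>0$, whatever nature chooses. ∎

### 6.2 An asymptotic result

*Proof of Theorem 1.5(b).* We return to the original units. The limit of $r^{\rm fix}$ follows from (1.2). For the upper bound on $r^{\rm sh}$, note that $V_n(f^*)\le b$, and that $V_n(\mathbb Q_1)\le\mu+(n-1)\sigma^2/L$ by (2.1).

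For the lower bound, fix $U>b$ and an integer $J\ge2$, and shuffle uniformly. In the first $n-J$ positions, accept an offer $x$ with probability $(x/L)\mathbf 1_{\{x>b\}}$. In the next $J-1$ positions, accept it with probability $f(x)=\min\{1,x/U\}$. Always accept the last offer.

Since $\mathbb E[X(X-b)]=0$, each buyer has a parameter
$$\lambda=\mathbb E[X(X-b)^+]/\mu=\mathbb E[X(b-X)^+]/\mu\in[0,b].$$
Let $\bar\lambda$ be its average over the buyers. For a given order, let $\lambda_i$ be its value in position $i$, let $S$ be the probability of rejecting the first $n-J$ offers, and let $b-Z$ be the continuation value after them. Each of the first $n-J$ positions is reached with probability at least $S$, so the payoff is at least
$$b+S\Big(\frac\mu L\sum_{i\le n-J}\lambda_i-Z\Big).$$

Let $S_0$ be the product of the first-phase rejection probabilities of all $n$ buyers. It does not depend on the order, and $|S-S_0|\le J\mu/L$. Also $|Z|\le b+J\mu$. Writing $\bar Z$ for the average of $Z$ over all orders, we see that the expected payoff is at least
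$$b+S_0(\kappa\bar\lambda-\bar Z)-o(1),\tag{6.1}$$
uniformly in nature's choice.

We bound $\bar Z$ in two ways. First, $f$ is nondecreasing, so $\mathbb E[f(X)(X-\mu)]\ge0$. Backward induction then gives $Z\le b-\mu$.

Second, the inequality $\min\{1,y\}\ge y-y^2$ gives $\mathbb Ef(X)\ge p:=(\mu/U)(1-b/U)$. Moreover $\mathbb E[f(X)(b-X)]\le\mu\lambda/U$. Summing over the last $J$ positions and averaging over the order, we get
$$\bar Z\le\frac{\mu\bar\lambda}{U}\sum_{j\ge0}(1-p)^j+b(1-p)^{J-1}=\frac{\bar\lambda}{1-b/U}+b(1-p)^{J-1}.$$

Given $\epsilon>0$, choose $U$ and then $J$ so large that the right side is at most $\bar\lambda+\epsilon$ for all $\bar\lambda\in[0,b]$. Then
$$\kappa\bar\lambda-\bar Z\ge\kappa\bar\lambda-\min\{\bar\lambda,b-\mu\}-\epsilon\ge-(1-\kappa)^+(b-\mu)-\epsilon.$$
Since $0\le S_0\le1$ and $\epsilon$ is arbitrary, (6.1) gives $\liminf r^{\rm sh}\ge b-(1-\kappa)^+(b-\mu)$. This matches the upper bound. ∎

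## References

[1] F. A. Boshuizen and T. P. Hill. Moment-based minimax stopping functions for sequences of random variables. *Stochastic Processes and their Applications* 43(2):303–316, 1992.

[2] J. Correa, A. Cristi, V. Livanos, V. Verdugo and J. Zhang. On the informativeness of moments in optimal stopping. *Proceedings of STOC*, 777–787, 2026.

[3] E. Delage, D. Kuhn and W. Wiesemann. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science* 65(7), 2019.

[4] H. Esfandiari, M. Hajiaghayi, V. Liaghat and M. Monemizadeh. Prophet secretary. *SIAM Journal on Discrete Mathematics* 31(3), 2017.

[5] Y. Feng, Y. Jin, X. Wu and X. Xiang. Mean-only prophet inequalities. arXiv:2610.24711, 2026.

[6] G. Giambartolomei, F. Mallmann-Trenn and R. Saona. Prophet inequalities: Separating random order from order selection. arXiv:2304.04024, 2023.

[7] T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability* 10(2):336–345, 1982.

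[8] P. Kleer and D. Noordenbos. Bayesian optimal stopping with maximum value knowledge. arXiv:2507.03497, 2025.

[9] P. Kleer and J. S. H. van Leeuwaarden. Optimal stopping theory for a distributionally robust seller. arXiv:2206.02477, 2022.
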